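# Sharp Bounds for the Miss Probability of Joint Feature Screening in Cox's Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sure joint screening maximizes Cox's partial likelihood over models with at most $m$ of the $p$ covariates. We study the probability that it misses one of the $q$ active predictors. Let $\Gamma$ be the information separating the true model from the models of size $m$ that omit an active predictor. For bounded covariates under a sparse eigenvalue condition, we bound the log miss probability by
$$(m-q)\log p-(1-\epsilon)\Gamma+O(\log p+m\log n).$$
The bound requires that $m-q$ be large and that $\Gamma$ and $m\log(np)$ lie below a cap, whose order is at least $n/m$. Under standard follow-up conditions, and as $m-q\to\infty$, both leading terms are sharp in the following ranges. If $m\log p+m^2\log n\ll\Gamma\ll n/m$, the miss probability equals $\exp\{-(1+o(1))\Gamma\}$, and any rule of size $m$ with a better exponent fails at a nearby model where joint screening succeeds. If $m\log n\ll\log p\ll n/m^2$, the worst-case threshold for sure screening is $\Gamma=m\log p$. Under further conditions, the upper bound extends to an exchange algorithm, and a penalized version avoids the term $(m-q)\log p$.

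**Key words and phrases:** Best subset selection, Cox's model, error exponent, partial likelihood, sure screening.

## 1. Introduction

Survival studies often record far more covariates than subjects, and a screening step reduces them to a manageable number. A predictor lost at this step cannot be recovered later. Fan and Lv (2008) called a screening rule sure if the probability of such a loss tends to zero. Marginal rules for Cox's model were developed by Fan, Feng and Wu (2010) and Zhao and Li (2012), but they can overlook predictors that matter only jointly.

Following Xu and Chen (2014), Yang, Yu, Li and Buu (2016) proposed sure joint screening (SJS), which maximizes the partial likelihood over models of size $m$. Let $\beta_{\min}$ be the smallest absolute value of the $q$ nonzero coefficients, and suppose that
$$\beta_{\min}\gtrsim n^{-\tau_1},\qquad q<m\lesssim n^{\tau_2},\qquad \log p=O(n^\kappa).\tag{1.1}$$
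Their Theorem 2 states that SJS is sure, under regularity conditions, if $2\tau_1+2\tau_2+\kappa<1$. Their proof bounds the miss probability by roughly $\exp(m\log p-cn^{1-2\tau_1-\tau_2})$. Chen, Liu and Xu (2021) proved sure screening for a hard-thresholding algorithm started at the Lasso.

The closest result is for linear models. Guo, Zhu and Fan (2020, Theorem 2.3) showed, without eigenvalue conditions, that an oversized best subset is sure when its margin exceeds an unspecified multiple of $\log p$ for each spurious variable. Roy, Tewari and Zhu (2022) found the sharp constant for $m=q$ and independent Gaussian designs. For Cox's model, Bradic, Fan and Jiang (2011), Huang et al. (2013) and Fan, Gong and Sun (2021) studied penalized estimators. The last of these papers obtains the strong oracle property at signals of order $(\log p/n)^{1/2}$. To our knowledge, neither the exact miss exponent of a screening rule in the ultrahigh dimensional Cox model nor the exact price of an oversized model has been determined.

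This paper makes three contributions.

(a) We prove a finite-sample bound with leading form $\exp\{(m-q)\log p-\Gamma\}$, where $\Gamma\asymp n\beta_{\min}^2$ is an explicit information margin. It assumes bounded covariates, a sparse eigenvalue condition, a large surplus $m-q$, and a cap on $\Gamma$ and $m\log(np)$. A version with a smaller constant holds for every surplus and contains the theorem of Yang et al. (2016).

(b) Under standard follow-up conditions, we show that $\Gamma$ is the exact exponent when $m-q\to\infty$ and $m\log p+m^2\log n\ll\Gamma\ll n/m$. No rule of size $m$ improves it without failing at a nearby model.

(c) We show that the term $m\log p$ is necessary, with constant one, when $m\to\infty$ and $m\log n\ll\log p\ll n/m^2$. There are well-conditioned designs on which SJS loses its only active predictor with probability tending to one just below this threshold.

Several ideas come from elsewhere. That longer lists improve error exponents is classical in list decoding; see Merhav (2013). The change of measure in (b) is the Stein–Bahadur argument, used for order estimation by Chambaz (2006). Our stable vectors are a form of the $L$-stationary points of Beck and Eldar (2013), and the algorithmic use of a surplus follows Jain, Tewari and Kar (2014).

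Section 2 describes the procedure and gives the upper bounds. Section 3 gives the lower bounds, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Joint feature screening for Cox's model

Given $x\in\mathbb R^p$, the survival time $T$ has hazard $h_0(t)\exp(x^T\beta^*)$ and is independent of the censoring time $T^c$. We observe $n$ independent copies of $(x,Z,\delta)$, where $Z=\min(T,T^c)$ and $\delta=I(T\le T^c)$. Write $\sum_t$ for a sum over the observed failure times, and $(t)$ for the subject failing at $t$. The log partial likelihood (Cox, 1975) is
$$\ell(\beta)=\sum_t\Big[x_{(t)}^T\beta-\log\sum_{i:Z_i\ge t}\exp(x_i^T\beta)\Big].$$
Let $s^*$ be the support of $\beta^*$ and $q=|s^*|$. We assume $1\le q\le m<p$ and call $d=m-q$ the surplus. We also assume:

**(A1)** $\max_j|x_j|\le1$ almost surely.

Any other fixed bound reduces to this one by rescaling.

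### 2.1 The screening procedure

SJS retains the support of
$$\widehat\beta_m\in\arg\max\{\ell(\beta):\|\beta\|_0\le m\}.\tag{2.1}$$
Let $\mathcal M$ be the event that (2.1) has no solution, or has a solution that omits an element of $s^*$.

Write $|\beta|_{(m)}$ for the $m$th largest absolute entry of $\beta$. We call $\beta$ *$u$-stable* if $\|\beta\|_0\le m$, the gradient $\ell'(\beta)$ vanishes on the support of $\beta$, and
$$\max_j|\ell_j'(\beta)|\le un|\beta|_{(m)}+1.$$
By (A1), the diagonal entries of $-\ell''$ are at most $n$. Hence any fixed point with $m$ nonzero entries of the algorithm of Yang et al. (2016), run with scaling constant $u$, is $u$-stable. A 3-stable vector can also be found by the following exchange algorithm.

**Step 1.** Set $\beta=0$.

**Step 2.** If $\beta$ is 3-stable, stop. Otherwise add to its support an index maximizing $|\ell_j'(\beta)|$. If $\beta$ had $m$ nonzero entries, delete a smallest one in absolute value. Maximize $\ell$ on the new support and repeat.

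By (A.4) below, each step raises $\ell$ by at least $1/(6n)$. Since $-n\log n\le\ell(0)$ and $\ell\le0$, there are at most $6n^2\log n$ steps, provided the submodel maximizers exist.

### 2.2 Sure screening property

Put $a_i(t)=I(Z_i\ge t)\exp(x_i^T\beta^*)$ and $\pi_t(i)=a_i(t)/\sum_ja_j(t)$. Let $\sigma_t^2(v)$ and $\mu_{4,t}(v)$ be the second and fourth central moments of $v^Tx_i$ under $\pi_t$. Let $\mathcal V_l$ be the set of vectors with at most $l$ nonzero entries outside $s^*$.

Choose an integer $b\ge2$, and let $E_b$ denote expectation for a sample of size $b$. Define
$$\|v\|_b^2=v^TI_bv=\frac1bE_b\sum_t\sigma_t^2(v),\qquad K_b=\sup_{v\in\mathcal V_m\setminus\{0\}}\frac{E_b\sum_t\mu_{4,t}(v)}{b\,\|v\|_b^4},\qquad n_*=\frac{n}{bK_b}.$$
Thus $I_b$ is the information per subject in a sample of size $b$, and $K_b$ is a kurtosis. The second condition is:

**(A2)** For some $\lambda\in(0,1]$, $\|v\|_b^2\ge\lambda\|v\|_2^2$ for all $v\in\mathcal V_m$.

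The margin is
$$\Gamma_b=\frac n2\min\{\|\beta-\beta^*\|_b^2:\ \|\beta\|_0\le m,\ \beta_j=0\text{ for some }j\in s^*\}.$$
It lies between $\lambda n\beta_{\min}^2/2$ and $n\beta_{\min}^2/2$. Lemma 1 shows that $K_b\le8m/\lambda$, and that $K_b$ is bounded when sparse linear combinations of the covariates have bounded fourth moments.

**Theorem 1.** *Suppose that (A1) and (A2) hold, and let $\epsilon\in(0,1)$. There are constants $c,C>0$, depending only on $\epsilon$ and $\lambda$, with the following properties. Assume $m\log(np)\le cn_*$, and put*
$$\bar\Gamma=\min(\Gamma_b,cn_*),\qquad H=(d+C)\log p+Cm\log n.$$

*(a) For every $d\ge0$, $P(\mathcal M)\le\exp(H-c\bar\Gamma)$.*

*(b) If $d\ge C$, then $P(\mathcal M)\le\exp\{H-(1-\epsilon)\bar\Gamma\}$.*

*(c) Let $u\ge1$ and $d\ge Cu^2(q+bK_b\|\beta^*\|_1^2)$. Outside an event of probability at most $\exp\{H-(1-\epsilon)\bar\Gamma\}$, $\ell$ has a maximizer on every submodel of size at most $m$, and every $u$-stable vector retains $s^*$.*

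The theorem restricts the baseline hazard, the censoring and the linear predictor only through $\lambda$ and $K_b$. The reason for the constant $1-\epsilon$ is as follows. A surplus forces some fitted coefficient to be small, so the score of an omitted predictor is small too. At such a nearly stationary point, the gain in partial likelihood is close to a sum of Kullback–Leibler divergences. A martingale inequality then turns this gain into a probability with no loss in the constant.

To express the results through the usual information matrix, we use a standard follow-up condition.

**(A3)** For constants $B,c_0>0$ and a time $\tau$, we have $T^c\le\tau$, $P(Z\ge\tau)\ge c_0$ and $|x^T\beta^*|\le B$.

With $\Lambda_0(t)=\int_0^th_0$, the usual information matrix is given by
$$v^TI_\infty v=\int_0^\tau\min_{\xi\in\mathbb R}E\{a(t)(v^Tx-\xi)^2\}\,d\Lambda_0(t).$$
Let $\Gamma=\Gamma_\infty$ be the corresponding margin. Under (A3), Lemma 1 gives $\{1-O(1/b)\}I_\infty\preceq I_b\preceq I_\infty$. Taking $b$ to be a large constant in Theorem 1(a) yields the following.

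**Corollary 1.** *Assume (1.1), (A1), (A3), and (A2) for $I_\infty$, with constants free of $n$. Then $P(\mathcal M)\to0$ if $2\tau_1+\tau_2+\kappa<1$ and either $2\tau_2+\kappa<1$ or $K_b=O(1)$ for that $b$.*

Conditions (D5) and (D6) of Yang et al. (2016), on their finite time interval, give (A1) and (A3). Their (C3) gives (A2) for $I_\infty$, because $I_\infty\succeq I_n$. Corollary 1 therefore contains their Theorem 2.

### 2.3 A data-driven model size

Yang et al. (2016) asked for a data-driven size that reduces false positives. Let $\widetilde\beta$ maximize $\ell(\beta)-\nu\|\beta\|_0$ subject to $\|\beta\|_0\le m$. Consistency of criteria of this type was studied by Luo, Xu and Chen (2015). The next result gives their miss exponent.

**Theorem 2.** *Under (A1) and (A2), the constants in Theorem 1 can be chosen so that the following holds. Suppose that $d\ge C$, $m\nu\le cn_*$ and $C\log(np)\le\nu\le c\bar\Gamma$. Outside an event of probability at most $\exp\{6q\log n-(1-\epsilon)\bar\Gamma\}$, a maximizer $\widetilde\beta$ exists and every maximizer retains $s^*$. Outside a further event of probability at most $\exp(6q\log n-\nu/2)$, its support equals $s^*$.*

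## 3. Lower bounds

In this section $n\to\infty$, and the constants in the conditions do not depend on $n$. We use a slightly stronger form of (A2).

**(A4)** $v^TI_\infty v\ge\lambda\|v\|_2^2$ whenever $\|v\|_0\le2m$.

### 3.1 The exact exponent

**Theorem 3.** *Suppose that (A1), (A3) and (A4) hold, that $m\log p+m^2\log n=o(\Gamma)$, and that $m\Gamma=o(n)$. There exist $j\in s^*$ and a Cox model $P'$, with the same covariate and censoring laws, whose coefficient vector $\beta'$ has exactly $m$ nonzero entries, $\beta_j'=0$ and $\|\beta'-\beta^*\|_1\to0$, such that:*

*(a) SJS returns the support of $\beta'$ with $P'$-probability tending to one.*

*(b) Every rule $\tilde s$ with $\liminf P'(j\notin\tilde s)>0$ satisfies $P(s^*\not\subset\tilde s)\ge\exp\{-(1+o(1))\Gamma\}$.*

*(c) If $d\to\infty$, then $P(\mathcal M)=\exp\{-(1+o(1))\Gamma\}$.*

A rule of size at most $m$ that is sure under $P'$ must exclude $j$ there, so part (b) applies to it. It also applies to any rule that selects the true model consistently under $P'$.

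### 3.2 The price of the surplus

**Theorem 4.** *Suppose that $m\to\infty$, $m\log n=o(\log p)$ and $m^2\log p=o(n)$. For all $\rho,\epsilon>0$ there is a sequence of Cox models with $q=1$, satisfying (A1), (A3) and (A4), for which $\Gamma\sim\rho\,m\log p$ and the following holds. The probability that (2.1) has a solution and every solution omits the active predictor*

*(a) tends to one if $\rho<1$;*

*(b) is at least $\exp\{-(\rho-1+\epsilon)m\log p\}$ for large $n$ if $\rho\ge1$.*

In the same range, consider any sequence of models satisfying (A1), (A3) and (A4), with $d\to\infty$ and $\Gamma\sim\rho\,m\log p$. Theorem 1(b), with $b\to\infty$ slowly, gives
$$P(\mathcal M)\le\exp\{-(\rho-1-o(1))m\log p\}.$$
Thus the worst-case threshold is $\Gamma=m\log p$, and the worst-case exponent above it is $\Gamma-m\log p$. In terms of (1.1), the condition $2\tau_1+\tau_2+\kappa<1$ cannot be relaxed when $0<\tau_2<\kappa$ and $2\tau_2+\kappa<1$.

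## 4. Discussions

In the stated ranges, a growing surplus gives SJS the optimal exponent $\Gamma$, at a worst-case cost of $\log p$ for each extra covariate. By Theorem 4, SJS can need a signal larger by a factor $\sqrt m$ than folded-concave penalization needs. Theorem 2 removes this cost.

Three questions remain open. First, the exact exponent is proved only when $m\Gamma=o(n)$, which excludes fixed effects. Second, we do not know whether the threshold $m\log p$ is sharp outside the range of Theorem 4. Third, Theorem 1(c) requires $u^2$ to be small relative to the surplus, so it does not cover the very large scaling constants that a global ascent condition may demand.

## Appendix

We use the counting process framework of Andersen and Gill (1982). The failure process of subject $i$ has intensity $a_i(t)h_0(t)$. Given the past and a failure at $t$, the failing subject has law $\pi_t$. Write $\|v\|=\|v\|_b$ and
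$$G(v)=\ell(\beta^*+v)-\ell(\beta^*),\qquad\dot G(v)=v^T\ell'(\beta^*+v).$$
The function $G$ is concave. For $0<\eta\le1/20$, put $\bar r^2=\eta^3/(16bK_b)$.

**Lemma 1.** *Under (A1) and (A2), $1\le K_b\le8m/\lambda$ and $K_b\le16\sup_{v\in\mathcal V_m\setminus\{0\}}E\{v^T(x-Ex)\}^4/\|v\|^4$. Under (A3), $\{1-e^{2B}/(c_0b)\}I_\infty\preceq I_b\preceq I_\infty$.*

**Proof.** There are at most $b$ failures, so $(\sum_t\sigma_t^2)^2\le b\sum_t\mu_{4,t}$ and $K_b\ge1$. Next,
$$\mu_{4,t}\le4\|v\|_1^2\sigma_t^2\le(8m/\lambda)\|v\|^2\sigma_t^2.$$
With $w=v^T(x-Ex)$, we also have $E_b\sum_t\mu_{4,t}\le16E_b\sum_tw_{(t)}^4\le16bEw^4$.

For the last claim, let $e(t)=E\{a(t)x\}/Ea(t)$ and $w_i=v^T\{x_i-e(t)\}$. Passing to the compensator,
$$b\,v^TI_bv=\int E\Big[\sum_{i\le b}a_iw_i^2-\frac{(\sum_ia_iw_i)^2}{\sum_ia_i}\Big]d\Lambda_0,$$
where $0/0=0$. The first term contributes $b\,v^TI_\infty v$. Given the risk set, the variables $a_iw_i$ of its members are independent and centered, and their weights satisfy $a_i\ge e^{-B}$. The second term therefore has expectation at most $e^BE(a^2w^2\mid Z\ge t)\le e^{2B}E(aw^2)/c_0$. ∎

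**Lemma 2.** *For every $v$ and $z$, $P\{G(v)\ge z\}\le e^{-z}$. If (A1) and (A2) hold, $b\le\eta n$, $v\in\mathcal V_m$ and $0<r=\|v\|\le\bar r$, then*
$$P\{\dot G(v)>-2\eta nr^2\}\le3\exp\{-(1-10\eta)nr^2/2\}.$$

**Proof.** Put $w_i=v^Tx_i$ and $\xi_t=\log E_{\pi_t}e^w$. Then $e^{G(v)}=\prod_t\exp(w_{(t)}-\xi_t)$ is a product of at most $n$ factors with conditional mean one. Markov's inequality gives the first claim.

Let $f(y)=ye^y-e^y+1=\int_0^yse^s\,ds$, so that $f(y)\ge\frac12e^{-\eta}\min(y^2,\eta^2)$. Direct calculation gives
$$G(v)-\dot G(v)=\sum_tE_{\pi_t}f(w-\xi_t)\ge\tfrac12e^{-\eta}V,\tag{A.1}$$
where $V=\sum_tD_t$ and $D_t=\min_\xi E_{\pi_t}\min\{(w-\xi)^2,\eta^2\}$. The compensator of $V$ has terminal value
$$\widetilde V=\int\min_\xi\sum_ia_i(t)\min\{(w_i-\xi)^2,\eta^2\}\,d\Lambda_0(t).$$
Since $D_t\le\eta^2$, we have $1-e^{-D_t/\eta}\ge(1-\eta/2)D_t/\eta$. The exponential supermartingale of the failure process then gives $E\exp[\{(1-\eta/2)\widetilde V-V\}/\eta]\le1$. Hence
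$$P\{V\le(1-\eta/2)\widetilde V-\eta nr^2\}\le e^{-nr^2}.\tag{A.2}$$

Split the sample into $J=\lfloor n/b\rfloor$ blocks of size $b$, discarding any remainder. Let $V_j$ and $\widetilde V_j$ be computed within block $j$. A minimum of a sum is at least the sum of the minima, so $\widetilde V\ge\sum_j\widetilde V_j$, a sum of independent nonnegative variables.

To bound their mean, let $y=w-E_{\pi_t}w$, and let $\psi$ truncate to $[-\eta/2,\eta/2]$. Then $D_t\ge\operatorname{var}_{\pi_t}\psi(y)$. Both $\sigma_t^2-E_{\pi_t}\psi(y)^2$ and $\{E_{\pi_t}\psi(y)\}^2$ are at most
$$E_{\pi_t}y^2I(|y|>\eta/2)\le4\mu_{4,t}/\eta^2.$$
Therefore
$$E\widetilde V_1=EV_1\ge br^2-8bK_br^4/\eta^2\ge(1-\eta)br^2.$$
For the second moment, the compensator is continuous, so
$$E\widetilde V_1^2=2E\int\widetilde V_1(t)\,dV_1(t)\le2E\widetilde V_1V_1.$$
Localization and the Cauchy–Schwarz inequality give $E\widetilde V_1^2\le4EV_1^2\le4b^2K_br^4$, where we used $D_t\le\sigma_t^2$.

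Chernoff's method with $e^{-s}\le1-s+s^2/2$, for $s\ge0$, now yields
$$P\Big\{\sum_j\widetilde V_j\le(1-2\eta)Jbr^2\Big\}\le\exp\{-J\eta^2/(8K_b)\}\le e^{-nr^2}.\tag{A.3}$$
Off the events in (A.2) and (A.3), $V\ge(1-5\eta)nr^2$, because $Jb\ge(1-\eta)n$. By (A.1), $G(v)-\dot G(v)\ge(1-6\eta)nr^2/2$. Finally, $G(v)<(1-10\eta)nr^2/2$ except with probability $\exp\{-(1-10\eta)nr^2/2\}$. ∎

For $y\ge0$, define
$$L=\log p+6\log n,\qquad z_l=y+6q\log n+lL,\qquad r_l^2=\frac{2z_l}{(1-10\eta)n}.$$

**Lemma 3.** *Assume (A1), (A2), $n\ge n_0(\eta,\lambda)$, $b\le\eta n$, $2m\le n$ and $z_m\le\eta n\bar r^2/8$. With probability at least $1-e^{-y}$, the following hold for all $0\le l\le m$ and $v\in\mathcal V_l$:*

*(i) $G(v)\le z_l$;*

*(ii) $\dot G(v)\le-\eta n\|v\|\min(\|v\|,\bar r)$ if $\|v\|\ge r_l$;*

*(iii) $G(v)\le2z_l-\frac12\eta n\min(\|v\|,\bar r)^2$.*

*On this event, $G$ attains its maximum on every nonempty closed subset of $\mathcal V_m$.*

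**Proof.** The set $\mathcal V_l$ is a union of at most $p^l$ coordinate subspaces of dimension at most $q+l$. In each of them, consider the ball $\|v\|\le\bar r$ and the shell $r_l\le\|v\|\le\bar r$. Both lie in a cube of side $2\lambda^{-1/2}$. Each therefore contains an $n^{-3}$-net in the $\ell_1$ norm with at most $n^{5(q+l)}$ points.

By Lemma 2, we have $G\le z_l-1$ on the nets of the balls and $\dot G\le-2\eta n\|v\|^2$ on the nets of the shells, except with probability
$$\sum_l6p^ln^{5(q+l)}e^{-z_l}\le e^{-y}.$$
On the balls, $G$, $\dot G$ and $n\|v\|^2$ have partial derivatives of order at most $n^{3/2}$. On the shells, $n\|v\|^2\ge1$. So (i) and (ii) hold for $\|v\|\le\bar r$ once $n$ is large.

Concavity along rays extends (ii), and then (i), to all radii. Integrating (ii) along a ray from radius $r_l$, and using $nr_l^2\le4z_l$, gives (iii). Finally, (ii) shows that $G(v)\to-\infty$ as $\|v\|\to\infty$ in $\mathcal V_m$. ∎

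**Proof of Theorem 1.** Put $\eta=\epsilon/20$, $\gamma=\bar\Gamma$ and $k_0=4/(\eta\lambda)$. We may assume $\gamma\ge k_0L$, since otherwise the bounds exceed one for large $C$. Every choice of $y$ below has $z_0\le\gamma$, so the hypotheses of Lemma 3 hold for small $c$. If a chosen $y$ is negative, the claim is trivial. We work on the event of Lemma 3.

*Exchanges.* By (A1), $-v^T\ell''v\le n\|v\|_1^2$ everywhere. Suppose that $\|\beta\|_0\le m$, that $\ell'(\beta)$ vanishes on the support of $\beta$, and that $g=\ell_j'(\beta)$ satisfies $|g|>3n|\beta|_{(m)}$. Set coordinate $j$ to $2g/(3n)$, and delete a smallest nonzero entry if the support was full. This raises $\ell$ by at least
$$\frac{2g^2}{3n}-\frac n2\Big(\frac{2|g|}{3n}+|\beta|_{(m)}\Big)^2\ge\frac{g^2}{6n}.\tag{A.4}$$
In particular, every solution of (2.1) is 3-stable.

*Stable vectors.* Let $\beta$ be $u$-stable and omit a set $O$ of $k\ge1$ active predictors. Put $v=\beta-\beta^*$ and $l=d+k$. Then $v\in\mathcal V_l$ and
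$$n\|v\|^2/2\ge\max(1,\lambda k)\gamma.\tag{A.5}$$
If the support is full, it contains $l$ inactive indices. Thus $|\beta|_{(m)}\le\|v\|/\sqrt{\lambda l}$ in all cases. Only the coordinates in $O$ contribute to $\dot G(v)$, so
$$|\dot G(v)|\le\|v_O\|_1\Big(\frac{un\|v\|}{\sqrt{\lambda l}}+1\Big),\qquad\|v_O\|_1\le\min\big(\sqrt{k/\lambda}\,\|v\|,\|\beta^*\|_1\big).$$
For large $n$ we have $\sqrt{q/\lambda}\le\eta nr_l/2$, because $nr_l^2\ge q$. Comparison with Lemma 3(ii) shows that, if $\|v\|\ge r_l$ and $d\ge1$,
$$\eta\min(\|v\|,\bar r)\le\frac{2u}{\sqrt{\lambda d}}\min\big(\sqrt{k/\lambda}\,\|v\|,\|\beta^*\|_1\big).\tag{A.6}$$

*Localization.* If $\beta$ solves (2.1), then $G(v)\ge0$, and Lemma 3(iii) gives
$$\|v\|<\bar r,\qquad n\|v\|^2/2\le2z_l/\eta.\tag{A.7}$$
Under the condition in (c), inequality (A.6) is impossible for large $C$, whether $\|v\|\le\bar r$ or $\|v\|>\bar r$. In that case every $u$-stable $\beta$ that omits an active predictor has $\|v\|<r_l$, and (A.7) holds again. Combining (A.5), (A.7), $z_l=z_d+kL$ and $\gamma\ge k_0L$, we obtain
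$$k\le k_0z_d/\gamma.\tag{A.8}$$

*Conclusion.* For (a), choose $y$ so that $z_d=\gamma/(2k_0)$. Then (A.8) contradicts $k\ge1$. The exceptional probability is $\exp\{d\log p+6m\log n-\gamma/(2k_0)\}$.

For (b) and (c), choose $y$ so that $z_d+k_0L=(1-10\eta)\gamma$. Then $k\le k_0$, so $z_l\le(1-10\eta)\gamma$ and $r_l^2\le2\gamma/n\le\|v\|^2$. In (c), this contradicts $\|v\|<r_l$. In (b), inequalities (A.6) and (A.7) with $u=3$ give $d\le36k_0/(\eta\lambda)^2$, which is false for large $C$. The exceptional probability is
$$\exp\{(d+k_0)\log p+6(m+k_0)\log n-(1-10\eta)\gamma\}.\qquad∎$$

**Proof of Theorem 2.** Keep the preceding notation, and apply Lemma 3 with $z_0=(1-11\eta)\gamma$. A maximizer exists on that event. Suppose that it omits $k\ge1$ active predictors and includes $l$ inactive ones, and put $v=\widetilde\beta-\beta^*$.

Comparison with $\beta^*$ gives $G(v)\ge\nu(l-k)$. Since $\nu\ge4L$ for large $C$, Lemma 3(iii) yields
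$$\tfrac12\nu l+\tfrac12\eta n\min(\|v\|,\bar r)^2\le2\gamma+\nu k.$$
The right side is at most $3cn_*$, so $\|v\|<\bar r$ for small $c$. Inequality (A.5) holds here too. Together with $\nu\le\eta\lambda\gamma/2$, it gives $k\le k_0$ and then $l\le8\gamma/\nu$. Hence $lL\le\eta\gamma$ for large $C$, so $z_l\le(1-10\eta)\gamma$ and $\|v\|\ge r_l$.

If $\|\widetilde\beta\|_0=m$, then $\widetilde\beta$ is 3-stable by (A.4), and (A.6) contradicts $d\ge C$. Otherwise, adding one coordinate gains at most $\nu$, so $\ell_j'(\widetilde\beta)^2\le2n\nu$ for all $j$. Lemma 3(ii) then gives
$$\eta n\|v\|^2\le|\dot G(v)|\le(2n\nu k_0/\lambda)^{1/2}\|v\|.$$
By (A.5), this forces $\eta^2\gamma\le k_0\nu/\lambda$, which is false for small $c$.

For the last assertion, apply Lemma 3 also with $z_0=\nu/2$. If $k=0$ and $l\ge1$, then $\nu l\le G(v)\le\nu/2+l\nu/4$, which is impossible. ∎

**Proof of Theorem 3.** Let $\beta^0$ attain the minimum defining $\Gamma$, with $\beta_j^0=0$ for some $j\in s^*$. Choose a set $s$ of size $m$ that contains the support of $\beta^0$ and excludes $j$. Choose $\theta>0$ with
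$$\log p+m\log n\ll n\theta^2\ll\Gamma/m.$$
Add $\pm2\theta$ to each coordinate of $\beta^0$ in $s$ whose absolute value is below $\theta$. For independent random signs, the expected squared $I_\infty$-norm of this change is at most $4m\theta^2$. Some choice of signs therefore gives a vector $\beta'$ with support $s$ and $\min_{k\in s}|\beta_k'|\ge\theta$, for which $v=\beta'-\beta^*$ satisfies
$$\tfrac n2v^TI_\infty v\sim\Gamma,\qquad\|v\|_1^2=O(m\Gamma/n)\to0.$$

Let $P'$ have coefficient vector $\beta'$ and baseline hazard $h_0(t)\exp\{-v^Te(t)\}$, with $e(t)$ as in Lemma 1. Its hazard is that of $P$ multiplied by $e^{w(t)}$, where $w(t)=v^T\{x-e(t)\}\to0$ uniformly. By (A3), $\Lambda_0(\tau)\le e^B\log(1/c_0)$. Consequently $P'(Z\ge t\mid x)/P(Z\ge t\mid x)\to1$ uniformly, wherever the denominator is positive. It follows that $P'$ satisfies (A3) and (A4), with slightly changed constants.

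Apply Theorem 1(a) under $P'$, with $d=0$ and $b$ a large constant. The margin is of order at least $n\theta^2$, the value of $n_*$ is of order at least $n/m\gg\Gamma$, and $H=O(\log p+m\log n)$. This proves (a).

The log likelihood ratio of $P'$ to $P$ is
$$\mathcal L=\sum_i\Big\{\delta_iw_i(Z_i)-\int(e^{w_i}-1)a_i\,d\Lambda_0\Big\}.$$
Under $P'$, it is the sum of a martingale with variance $O(\Gamma)$ and $\sum_i\int f(w_i)a_i\,d\Lambda_0$. The latter has bounded independent nonnegative terms and mean $(1+o(1))nv^TI_\infty v/2$, so its variance is also $O(\Gamma)$. Thus $\mathcal L/\Gamma\to1$ in $P'$-probability. For any event $F$ and fixed $\epsilon>0$,
$$P(F)\ge e^{-(1+\epsilon)\Gamma}\big[P'(F)-P'\{\mathcal L>(1+\epsilon)\Gamma\}\big].$$
Taking $F=\{j\notin\tilde s\}$ proves (b).

Parts (a) and (b) give the lower bound in (c). For the upper bound, let $b\to\infty$ so slowly that $bm\Gamma=o(n)$. By Lemma 1, $\Gamma_b\sim\Gamma=o(n_*)$. Also $H=o(\Gamma)$, so Theorem 1(b) applies with every fixed $\epsilon$. ∎

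**Proof of Theorem 4.** Put $\rho'=1$ if $\rho<1$, and $\rho'=\rho+\epsilon/2$ otherwise. Fix $A$ with $\rho(1+A^{-2})<\rho'$, and put $\phi=A/\sqrt m$ and $\omega=1-e^{-1}$.

*The design.* Let $W_1,\dots,W_p$ be independent uniform signs, and set
$$x_1=W_1,\qquad x_j=W_j+\phi W_1\quad(j\ge2).$$
Halving the covariates and doubling the coefficients gives (A1), and changes neither $\Gamma$ nor the selected model. Take $h_0\equiv1$, $T^c\equiv1$, $s^*=\{1\}$ and
$$\beta_1^*=\{2\rho(1+A^2)m\log p/(\omega n)\}^{1/2}\to0.$$
Then (A3) holds and, uniformly in $v$,
$$v^TI_\infty v=(\omega+o(1))\Big\{\Big(v_1+\phi\sum_{j\ge2}v_j\Big)^2+\sum_{j\ge2}v_j^2\Big\}.$$
Since $m\phi^2=A^2$, condition (A4) holds and $\Gamma\sim n\omega(\beta_1^*)^2/\{2(1+A^2)\}=\rho\,m\log p$.

*Residuals.* Put $\widehat\Lambda_i=\sum_t\pi_t(i)$, $M_i=\delta_i-\widehat\Lambda_i$ and $N=\sum_i\delta_i=\sum_i\widehat\Lambda_i$. A positive fraction of the sample stays at risk, so Doob's inequality shows that Breslow's estimator at $\beta^*$ has uniform error $O_P(n^{-1/2})$. Hence the $M_i$ are uniformly within $O_P(n^{-1/2})$ of the true martingale residuals. These are independent and bounded, with second moment $P(\delta=1)$. Moreover, $\sum_iW_{i1}M_i$ is a score with variance at most $n$. With probability tending to one, therefore,
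$$\max_i\widehat\Lambda_i=O(1),\qquad N\sim\omega n,\qquad\big|\|M\|_2^2-N\big|+\Big|\sum_iW_{i1}M_i\Big|\le\sqrt{n\log p}.\tag{A.9}$$
Condition on the outcomes and on the $W_{i1}$, and assume (A.9). The other columns of $W$ remain independent uniform sign vectors.

*Choice of columns.* The assumptions allow us to choose $\Delta$ with
$$\log n+(\log p)^{3/2}n^{-1/2}\ll\Delta\ll(\log p)/m.$$
Put $\chi^2/2=\rho'\log p-\Delta$ and $\theta=\chi/\|M\|_2$. For a uniform sign vector $X$, let $S(X)=X^TM/\|M\|_2$ and $\alpha=P\{S(X)>\chi\}$.

We use the following consequence of the theorem of Feller (1943). If independent centered variables are bounded by $\epsilon_n$ and have total variance one, and if $\chi\ge1$ and $\epsilon_n\chi\to0$, then
$$\log P(\text{sum}>\chi)=-\chi^2/2+O(1+\log\chi+\epsilon_n\chi^3).$$
Here $\epsilon_n=O(n^{-1/2})$, so $\alpha=\exp\{-\chi^2/2+o(\Delta)\}$.

By the choice of $A$, $\beta_1^*\le\phi m\theta$ for large $n$. We can therefore fix signs $\varsigma_1,\dots,\varsigma_m$ such that $\zeta=\phi\theta\sum_g\varsigma_g-\beta_1^*$ satisfies $|\zeta|\le\phi\theta$.

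Form $m$ disjoint batches of $\lfloor(p-1)/m\rfloor$ inactive indices. In batch $g$, select the first index $j_g$ for which the signed column $X_g=\varsigma_gW_{\cdot j_g}$ has $S(X_g)>\chi$. The expected number of such indices in a batch is $p^{1-\rho'}e^{(1+o(1))\Delta}$. Thus all $m$ selections succeed with probability at least
$$(1-o(1))\,p^{-m(\rho'-1)}.\tag{A.10}$$
Given success, the $X_g$ are independent, each with the uniform law conditioned on $S>\chi$.

*The gain.* Let $\beta$ have entries $\theta\varsigma_g$ at the indices $j_g$ and zeros elsewhere. Then
$$w_i=x_i^T(\beta-\beta^*)=\theta\sum_gX_{ig}+\zeta W_{i1},\qquad|w_i|\le(m+1)\theta\to0.$$
The inequality $\log s\le s-1$ gives
$$G(\beta-\beta^*)\ge\sum_iM_iw_i-U,\qquad U=\sum_i\widehat\Lambda_i(e^{w_i}-1-w_i).\tag{A.11}$$
By (A.9) and $\phi\to0$, we have $\sum_iM_iw_i\ge m\chi^2-o(\log p)$.

To bound $U$, let $Q$ be the law under which all $X_{ig}$ are independent, with probabilities proportional to $\exp(\theta M_iX_{ig})$. Since $Ee^{\chi S}\le e^{\chi^2/2}$, the conditional law of $(X_1,\dots,X_m)$ has density at most
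$$(\alpha^{-1}e^{-\chi^2/2})^m=e^{o(\log p)}$$
with respect to $Q$. Under $Q$,
$$E_Qw_i=\zeta W_{i1}+m\theta\tanh(\theta M_i),\qquad E_Qe^{w_i}=e^{\zeta W_{i1}}\Big[\frac{\cosh\{\theta(1+M_i)\}}{\cosh(\theta M_i)}\Big]^m.$$
Expansion gives $E_Q(e^{w_i}-1-w_i)=m\theta^2/2+O(\zeta^2+m^2\theta^4)$. By (A.9) and $m^2\log p=o(n)$,
$$E_QU=m\chi^2/2+o(\log p).$$
The terms of $U$ are independent under $Q$. They are bounded by $O(m^2\theta^2)$ and have variances $O(m^2\theta^4)$. Bernstein's inequality gives
$$Q\{U-E_QU>\tfrac14\log p\}\le\exp(-c'n/m^2)$$
for some $c'>0$. Since $n/m^2\gg\log p$, this probability remains $o(1)$ after multiplication by the density bound. By (A.10) and (A.11), with probability at least $(1-o(1))p^{-m(\rho'-1)}$,
$$G(\beta-\beta^*)\ge m\chi^2/2-\tfrac14\log p-o(\log p)>(m\rho'-\tfrac12)\log p.\tag{A.12}$$

*Comparison.* Every feasible vector with a nonzero first entry differs from $\beta^*$ by an element of $\mathcal V_{m-1}$. Apply Lemma 3 with $b$ a large constant and $z_{m-1}=(m\rho'-\frac12)\log p$. Its hypotheses hold because $m^2\log p=o(n)$. Its exceptional probability is
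$$\exp\{-m(\rho'-1)\log p-\tfrac12\log p+6m\log n\}=o\big(p^{-m(\rho'-1)}\big).$$
Outside this event, (2.1) has a solution, and no feasible vector with a nonzero first entry has gain above $z_{m-1}$. If (A.12) also holds, every solution omits $x_1$. This happens with probability at least $(1-o(1))p^{-m(\rho'-1)}$, which proves both claims. ∎
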